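# Copies and Faces: SETH-Tight Bounds for Approximate and Exact Temporal Motif Counts on Prescribed Networks with Repeated Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploratory analyses of temporal networks often ask for the counts of all motifs that share a static template $H$, and the sampling algorithm odeN approximates these counts together. We study how fast they can be obtained on a *prescribed skeleton*: a static graph with given edge multiplicities, where only the times and directions of the $m$ events vary.

Let $\Psi$ be the sum, over the static copies of $H$, of the smallest multiplicity in the copy. Let $\Phi$ be the same sum over all non-empty edge sets contained in a copy. Once the copies are listed, we approximate each count deterministically in time $\tilde O((m+\Psi)/\varepsilon^2)$ and compute it exactly in time $\tilde O(m+\Phi)$.

Assuming randomized SETH, neither bound can be improved by a factor $m^\gamma$, for any $\gamma>0$ and any template with at least two edges. This holds on *every* efficiently constructible family of skeletons of polynomially spaced sizes on which the bound is at least $m^{1+\gamma}$ and all multiplicities are at least $m^\gamma$, for motifs of large constant length. Logarithmic multiplicities suffice if motifs may have $\gamma\log m$ edges.

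The two bounds agree on all skeletons exactly when $H$ is a star. For triangles and squares, under the same assumption, there are skeletons on which approximation takes near-linear time while exact counting needs time $m^{3/2-\gamma}$.

## 1 Introduction

A temporal network records who interacted with whom, and when. Its *temporal motifs* [14] are short ordered patterns of interactions that occur within a time window. One static shape supports many motifs, and an analyst rarely knows which will matter. Sarpe and Vandin [16] therefore posed the *motif template counting problem*, which asks for the counts of all $\ell$-edge motifs with a given static template. Their algorithm odeN samples a static edge, lists the copies of the template through it, and scans the events of each copy.

It is natural to ask how much of this work is needed. A worst-case lower bound would be a weak answer, since it concerns one artificial graph. Real networks may have small degeneracy, small separators, or very uneven multiplicities, and an algorithm might exploit any of these. The design of odeN suggests a sharper question. Its sampling distribution and its sample size depend on the network only through the static graph and the number of events on each edge. We fix these data, which we call the *skeleton*, and ask what the best algorithm for that skeleton can do.

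Our contributions are the following.

- We attach two numbers $\Psi\le\Phi$ to a skeleton. Given the static copies of the template, we approximate each count in time $\tilde O((m+\Psi)/\varepsilon^2)$ and compute it exactly in time $\tilde O(m+\Phi)$ (Theorem 4.1).
- We show that any skeleton with large enough multiplicities can be given timestamps that encode satisfiability. Under randomized SETH, both bounds are then optimal up to a factor $m^\gamma$ on every constructible family of such skeletons where they are at least $m^{1+\gamma}$. This holds for templates with at least two edges and sufficiently long motifs, even after polynomial preprocessing of the skeleton (Theorem 4.5). It is our main result.
- We compare the two problems. For stars, the two bounds agree. For every other template, under randomized SETH, approximation is polynomially faster on some skeletons. For triangles and squares, the largest ratio between the bounds is $\Theta(\sqrt m)$ (Theorem 5.1).
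- We show that the hypotheses on multiplicities cannot be weakened in general (Proposition 5.2).

## 2 Preliminaries

A *temporal network* $T$ is a set of $m$ *events* $(v,v',t)$, each a directed edge with a timestamp. Timestamps are distinct. We use the word RAM, and logarithms are in base 2.

**Definition 2.1.** The *skeleton* of $T$ is the pair $(G,w)$. Here $G$ is the undirected graph of the pairs of nodes that carry an event, and $w(e)$ is the number of events on $e$. We write $\alpha=\min_e w(e)$.

The *template* $H$ is a fixed connected simple graph with $k$ nodes and $q$ edges. Orient its $i$-th edge arbitrarily. Call the resulting arc $x_i$ and its reverse $\bar x_i$. A *motif* with template $H$ and $\ell$ edges is a word $u=u_1\cdots u_\ell$ over these $2q$ arcs that uses every edge of $H$. Words related by an automorphism of $H$ are the same motif. There are $K\le(2q)^\ell$ motifs.

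An *embedding* is an injective homomorphism $\varphi:H\to G$. Given a duration $\delta$, let $C_u(\varphi)$ be the number of sequences $t_1<\dots<t_\ell\le t_1+\delta$ in which each $t_j$ is the timestamp of an event on the arc $\varphi(u_j)$. These sequences are the *$\delta$-instances* of $u$. An instance determines its embedding, so the *count* of $u$ is $C_u=\sum_\varphi C_u(\varphi)$.

The two problems of [16] are as follows.

**Problem 1.** Given $T,\ell,\delta$, compute all $K$ counts.

**Problem 2.** Given also $\varepsilon,\eta\in(0,1)$, compute estimates $C'_u$ such that, with probability at least $1-\eta$, we have $|C'_u-C_u|\le\varepsilon C_u$ for all $u$.

**Definition 2.2.** A *copy* is the edge set of a subgraph of $G$ isomorphic to $H$. A *face* is a non-empty subset of a copy. With $w_{\min}(F)=\min_{e\in F}w(e)$, put
$$\Psi=\sum_{\text{copies }h}w_{\min}(h),\qquad \Phi=\sum_{\text{faces }F}w_{\min}(F).$$

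A face is counted once, however many copies contain it. Bounding each minimum by the product of the weights gives $\Psi\le\Phi\le 2m^q$.

**Example 2.3.** Let $H$ be a triangle and $G=K_{1,t,t}$. Give weight $t$ to the $2t$ edges at the singleton node and weight 1 to the others. Then $m=3t^2$ and $\Psi=t^2$. Each triangle contains its own pair of heavy edges, so $\Phi\ge t^3$.

Constants in $O(\cdot)$ may depend on $H$, and $\tilde O(\cdot)$ hides factors polynomial in $\ell$ and $\log(m/\varepsilon)$. *Randomized SETH* states that for every $\xi>0$ there is a $d$ such that no algorithm with error at most $1/3$ decides satisfiability of $d$-CNF formulas on $n$ variables in time $O(2^{(1-\xi)n})$.

## 3 Related Works

Paranjape et al. [14] introduced the motifs studied here. They count them by running a sliding-window dynamic program on every static copy, and they treat three-edge stars and triangles faster. Pashanasangi and Seshadhri [15] count three-edge triangles in time $O(m\kappa\log m)$, where $\kappa$ is the degeneracy of $G$, by never scanning one of the three edges of a triangle. Our exact algorithm builds on both works. Sampling algorithms include [12] for one motif and odeN [16] for all motifs of a template.

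The lower bounds known to us let the template grow and let the reduction choose the host graph. Liu et al. [12] prove hardness for temporal stars, and Enright et al. [6] for temporal paths. Madathil et al. [13] give a parameterised dichotomy for counting homomorphisms from totally ordered temporal patterns; see also [19]. These results do not determine the exponent for a fixed template, or the cost on a given host.

Fixing the topology and taking the worst case over the remaining input is the viewpoint of *universal optimality*, developed for distributed algorithms [9] and for Dijkstra's algorithm [8]. We adopt it, including the free knowledge of the topology in [9], but our bounds are conditional and concern sequential time.

We borrow several techniques:

- rounding monotone counting functions to few breakpoints [7, 10];
- random colouring [2], and the standard inclusion–exclusion over colours;
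- splitting the assignments of a formula among the parts of an instance [18], and simulating programs by sequence problems [1];
- computing with commutators [3, 4], and the relation between subword counts and nilpotent groups [17].

## 4 Matching Bounds

### 4.1 Overview

To approximate the number of instances on a copy, it is enough to scan its lightest edge. Exact counts cannot be rounded, but the work on heavy edges can be shared by all copies that contain them. This is why approximation pays for copies and exact counting pays for faces.

For the lower bounds we cannot design the graph, so we label it at random. Each edge receives random vectors in $\mathbb F_2^n$, and a copy represents the sum of the vectors on its edges. Distinct copies then represent pairwise independent assignments, however much they overlap. It remains to choose the events of each edge, using only that edge's labels, so that a copy contains the motif exactly when its assignment satisfies a given formula. Repeating this in separate time windows tests about $\Psi$ assignments.

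Testing $\Phi$ assignments needs a different idea, because the light edges of a copy have too few events to appear in every window. We put all tests in one window and make the failed tests cancel modulo 2.

### 4.2 Time Complexity

**Theorem 4.1.** *Given the list of copies of $H$ in $G$, there are deterministic algorithms that solve Problem 2 in time $\tilde O(K(m+\Psi)/\varepsilon^2)$ and Problem 1 in time $\tilde O(K(m+\Phi))$.*

Both algorithms handle one motif at a time and are given in Appendix A. The list of copies depends only on $G$ and can be produced in time $\tilde O(m^q)$. We do not charge for it here, and the lower bounds allow it for free.

### 4.3 Theoretical Guarantees

The remaining proofs are in Appendix B. An *$(r,b)$-system* is a conjunction $f=P_1\wedge\dots\wedge P_r$ on $n$ Boolean variables, where each $P_\beta$ is a truth table on $b$ of the variables and $1\le r,b\le n$.

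The next two lemmas are unconditional and apply to a single skeleton. In both, $q\ge2$, $f$ is an $(r,b)$-system, and $(G,w)$ is any skeleton with $\Phi\le2^n$. A *reduction* is a randomized algorithm that runs in time $m\cdot\mathrm{poly}(n)$. It outputs a duration $\delta$, a motif $u$ with template $H$ and at most $q^2+3qr$ edges, and a network whose skeleton is exactly $(G,w)$.

**Lemma 4.2.** *Let $L_1=4qr2^{qb}$ and suppose $\alpha\ge L_1$. There is a reduction such that $C_u=0$ if $f$ is unsatisfiable, and otherwise $C_u>0$ with probability $\Omega(\Psi/(L_12^n))$.*

Let $N_\tau$ be the number of faces $F$ with $|F|\ge2$ and $w_{\min}(F)\ge\tau$.

**Lemma 4.3.** *Let $L_2=2^{r+qb+2q+4}$. Suppose $\alpha\ge2^q$ and $L_2\le\tau\le m$. There is a reduction such that $C_u$ is even if $f$ is unsatisfiable, and otherwise $C_u$ is odd with probability $\Omega(\tau N_\tau/(L_22^n))$.*

Running times are asymptotic, so the main theorem concerns families of skeletons.

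**Definition 4.4.** A *$D$-family* is an infinite sequence of skeletons whose sizes satisfy $m_i<m_{i+1}\le m_i^D$ and whose $i$-th member can be built in time $O(m_i^D)$. An *algorithm for the family* has to work only on networks whose skeleton is a member. It may first preprocess the skeleton deterministically for $O(m^D)$ uncharged steps. It then receives $T$, $\delta$ and one motif $u$, and may err with probability $1/3$.

**Theorem 4.5.** *Assume randomized SETH. For every template $H$ with at least two edges, every $\gamma\in(0,1)$ and every $D\ge2$, there is a constant $c_0$ with the following property. Take any $D$-family, in either of two regimes:*

- *(I) every member has $\alpha\ge m^\gamma$, and motifs have at most $c_0$ edges;*
- *(II) every member has $\alpha\ge c_0\log m$, and motifs have at most $\gamma\log m$ edges.*

*Then:*

*(a) If every member has $\Psi\ge m^{1+\gamma}$, no algorithm for the family decides whether $C_u>0$ in time $O(\Psi/m^\gamma)$.*

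*(b) If every member has $\Phi\ge m^{1+\gamma}$, no algorithm for the family computes $C_u$ in time $O(\Phi/m^\gamma)$.*

Any multiplicative approximation decides whether $C_u>0$, so (a) applies to Problem 2. In regime (I), $K$ is constant, and in regime (II), $K=m^{O(\gamma)}$. In both regimes Theorem 4.1 is therefore tight up to a factor $m^{O(\gamma)}$. If $\Psi$ or $\Phi$ is below $m^{1+\gamma}$, the corresponding algorithm is already within such a factor of the time needed to read the input.

## 5 Evaluation of the Bounds

### 5.1 Comparison with Earlier Algorithms

Take $\ell,\varepsilon,\eta$ constant and $m\ge2q\alpha$. The guarantee of odeN uses $s=\Theta(m/\alpha)$ samples, each equal to $e$ with probability $w(e)/m$. The expected number of events it collects is
$$\frac sm\sum_h\Big(\sum_{e\in h}w(e)\Big)^2=\Theta\Big(\sum_h\frac{\max_{e\in h}w(e)^2}{\alpha}\Big).$$
Theorem 4.1 replaces each summand by $w_{\min}(h)$. Under its hypotheses, Theorem 4.5 shows that no further polynomial improvement is possible.

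The room for improvement thus comes from uneven multiplicities. If all weights are within a factor $m^{o(1)}$ of each other, odeN already collects only $\Psi m^{o(1)}$ events. At the other extreme, take $t$ triangles that share one edge of weight $t$, with all other weights equal to 1. There odeN collects $\Theta(m^3)$ events, while $\Phi=O(m)$.

For triangles we also have $\Phi=O(m\kappa)$. Indeed, orient $G$ acyclically with out-degrees at most $\kappa$. A face with at least two edges contains an edge leaving the source of its triangle, and each edge plays this role in at most $\kappa$ triangles. So Theorem 4.1 extends the $\tilde O(m\kappa)$ bound of [15] for $\delta$-instances from $\ell=3$ to every constant $\ell$.

### 5.2 The Gain from Approximation

**Theorem 5.1.** *(a) If $H$ is a star, then $\Phi=O(m+\Psi)$ on every skeleton.*

*(b) If $H$ is not a star, then for every $\gamma>0$ there are a constant $\ell$ and a family with $\Psi=O(m)$ on which, assuming randomized SETH, Problem 1 cannot be solved in time $O(m^{1+1/k-\gamma})$.*

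*(c) If $H$ is a triangle or a square, (b) holds with exponent $3/2-\gamma$. Moreover, $\Phi=O(\sqrt m\,(m+\Psi))$ on every skeleton, and this bound is attained.*

On the families in (b) and (c), Theorem 4.1 solves Problem 2 in time $\tilde O(m/\varepsilon^2)$.

### 5.3 The Role of Multiplicities

**Proposition 5.2.** *Let $H$ be the path with two edges, and let all weights be at most $W$. A given motif can be counted exactly in time $m^{1+o(1)}$ if $\ell=O(1)$ and $W=m^{o(1)}$. The same holds for any $\ell$ if $W=o(\log m)$.*

A star-shaped skeleton with such weights has $\Psi=m^{2-o(1)}$. Hence polynomial multiplicities in regime (I), and logarithmic ones in regime (II), are needed for a theorem covering all templates and skeletons.

## 6 Conclusions

Under randomized SETH, for long enough motifs on skeletons with repeated interactions, the cost of approximate and exact motif counting is determined by the two sums $\Psi$ and $\Phi$. Sparsity, separators and other static structure help only insofar as they make these sums small.

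Our lower bounds use adversarial timestamps and directions, so they do not rule out faster algorithms for benign event sequences or for additive error. The constant $c_0$ comes from SETH and is not explicit. Finding the optimal cost for a specific small $\ell$, such as five-edge triangles, is left open.

## A The Algorithms of Theorem 4.1

Fix a motif $u$. Each copy is the image of $|\mathrm{Aut}(H)|=O(1)$ embeddings.

### A.1 Approximate Counts

Sort the timestamps on every arc once. Fix an embedding $\varphi$ with image $h$, and let $A_i$ be the set of timestamps on $\varphi(u_i)$. Choose a position $p$ that maps to a lightest edge of $h$, so that $|A_p|\le w_{\min}(h)$. It suffices to approximate, for each $t\in A_p$, the number of instances with $t_p=t$ in time $\tilde O(\varepsilon^{-2})$.

For $i\ge p$, let $R_i(x)$ count the chains $t=t_p<\dots<t_i\le x$ with $t_j\in A_j$. For a step function $R(x)=\sum_{y\le x}c_y$ with all $c_y\ge0$, define
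$$(\mathcal D_iR)(x)=\sum_y c_y\,|A_i\cap(y,x]|=\sum_{a\in A_i,\ a\le x}R(a^-),$$
where $R(a^-)$ is the left limit. Then $R_i=\mathcal D_iR_{i-1}$, and $\mathcal D_i$ is linear and order-preserving.

Put $\theta=\varepsilon/\ell$ and $\tilde R_p=R_p$. Given $\tilde R_{i-1}$, let $R=\mathcal D_i\tilde R_{i-1}$. Let $a_1$ be the first point of $A_i$ where $R$ is positive, and let $a_{j+1}$ be the first point where $R$ exceeds $(1+\theta)R(a_j)$. Define $\tilde R_i$ to be zero before $a_1$, and $R(a_j)$ from $a_j$ up to the next breakpoint. Then $\tilde R_i\le R\le(1+\theta)\tilde R_i$.

All values are integers bounded by $m^\ell$, so there are $O(\ell\theta^{-1}\log m)$ breakpoints. Each is found by binary search in $A_i$, and one evaluation of $R$ takes $O(1)$ binary searches per breakpoint of $\tilde R_{i-1}$. The time is $\tilde O(\varepsilon^{-2})$, and by induction
$$\tilde R_\ell\le R_\ell\le(1+\theta)^{\ell-p}\tilde R_\ell.$$

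Symmetrically, we approximate within a factor $(1+\theta)^{p-1}$ the number $B(x)$ of chains $x\le t_1<\dots<t_p=t$. Let $\lambda_x$ and $\rho_y$ be the sizes of the jumps of $B$ and $R_\ell$. The desired count is
$$\sum_{y-x\le\delta}\lambda_x\rho_y=\sum_x\lambda_xR_\ell(x+\delta)=\sum_y\rho_yB(y-\delta).$$
Replace $R_\ell$ by its approximation using the second form, and then replace $B$ using the third. The result underestimates the count by a factor of at most $(1+\theta)^{\ell-1}\le1/(1-\varepsilon)$. ∎

### A.2 Exact Counts

We first make the dynamic program of [14] updatable. Consider a sliding window of events, each labelled with an arc of $H$. The state consists of a constant coordinate 1, an accumulator $c$, and the numbers $X_{ij}$ of occurrences of $u_i\cdots u_j$ as a subsequence of the window. We set $X_{i,i-1}=1$.

Appending a letter $a$ is the linear map
$$X_{ij}\leftarrow X_{ij}+[u_j=a]X_{i,j-1},\qquad c\leftarrow c+[u_\ell=a]X_{1,\ell-1},$$
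with the old values on the right. Removing an oldest letter $a$ is the inverse of the unitriangular map $X_{ij}\leftarrow X_{ij}+[u_i=a]X_{i+1,j}$, so it too is linear over the integers. An event at time $t$ is appended at $t$ and removed just after $t+\delta$.

Build a balanced binary tree whose leaves are these $2m$ operations in time order. An event is either inactive, with identity maps at its two leaves, or active with some letter. Each inner node stores the composition of the maps below it, modulo $m^\ell+1$. Applying the root to the empty state gives the number of $\delta$-instances among the active events. Activating or deactivating an event takes time $\tilde O(1)$.

Now order the static edges by non-increasing weight, breaking ties in a fixed way. Write each embedding as the list of its $q$ pairs $(\varphi(x_i),i)$ in this order, and traverse the trie of these lists. On entering a node with last pair $(\varphi(x_i),i)$, activate the events of that static edge, with letter $x_i$ or $\bar x_i$ according to their direction. Deactivate them on leaving. At a leaf of the trie, read off $C_u(\varphi)$.

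The static edges leading to a trie node form a face $F$ whose last edge is a lightest one, so the node costs $\tilde O(w_{\min}(F))$. Each face corresponds to at most $(2q)^q$ nodes. The total time is $\tilde O(m+\Phi)$. ∎

## B Proofs

### B.1 Tools for Both Reductions

**Types.** Choose a uniformly random map $\chi$ from the nodes of $G$ to those of $H$. A static edge has *type* $i$ if $\chi$ maps it onto the $i$-th edge of $H$. Its two directions then correspond to $x_i$ and $\bar x_i$. Some edges have no type.

A copy is *proper* if all $q$ types occur in it. In that case $\chi$ maps its $k$ nodes onto those of $H$, so $\chi$ restricts to an isomorphism. Each copy is proper with probability at least $k^{-k}$.

**Programs.** Edges carry *labels*. An *instruction* is a pair (arc of $H$, condition on a label), and a *program* is a sequence of instructions. A letter written alone is an instruction with no condition.

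A *session* runs a program on a set of typed edges. An instruction with arc $x_i$ or $\bar x_i$ creates one event, in that direction, on each participating edge of type $i$ whose label meets the condition. Events are ordered by instruction, and within an instruction by a fixed order of the static edges. A program thus produces a word over the arcs of $H$ on each proper copy whose edges all participate.

Events in a session receive consecutive integer timestamps. We take $\delta=m$ and leave gaps longer than $\delta$ between sessions. Both reductions create at most $w(e)$ events on each edge $e$. Hence the instances are exactly the correctly ordered sequences inside single sessions. Finally, we add the missing events on each edge, each at distance more than $\delta$ from all others. This makes the skeleton exactly $(G,w)$ and creates no instance.

**Hitting an assignment.** Sums of distinct non-empty sets of independent uniform vectors in $\mathbb F_2^n$ are uniform and pairwise independent. By the Bonferroni inequality, if there are $Z\le2^n$ such sums, then a fixed vector is among them with probability at least
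$$Z2^{-n}-\binom Z2 2^{-2n}\ \ge\ Z2^{-n-1}.\tag{1}$$

### B.2 Proof of Lemma 4.2

Session $j=1,2,\dots$ involves the typed edges with $w(e)\ge jL_1$. In it, edge $e$ has a fresh uniform label $y_{e,j}\in\mathbb F_2^n$.

**Testing one constraint.** Fix $\beta$. Let $z_i\in\mathbb F_2^b$ denote the label of an edge of type $i$, restricted to the variables of $P_\beta$. For $a\in\mathbb F_2^b$, define programs
$$Q_q(a)=(x_q,\ P_\beta(a+z_q)=1),$$
$$Q_i(a)=\prod_{a'\in\mathbb F_2^b}(x_i,\ z_i=a')\;Q_{i+1}(a+a')\;(x_i,\ z_i=a')\qquad(i<q),$$
where products denote concatenation. Define words $\pi_q=x_q$ and $\pi_i=x_i\pi_{i+1}x_i$.

For $i<q$, the word that $Q_i(a)$ produces on a proper copy has exactly two letters $x_i$. Between them lies the word of $Q_{i+1}(a+z_i)$. By downward induction, $\pi_i$ is a subsequence of the word of $Q_i(a)$ if and only if $P_\beta(a+z_i+\dots+z_q)=1$.

Put $\pi=\pi_1$ and $T_\beta=Q_1(0)$. The program $T_\beta$ has at most $(2q-1)2^{b(q-1)}$ instructions and uses no barred letter.

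**The motif and the program.** Let
$$\mathsf{head}=\prod_{i=1}^q\bar x_i^{\,i},\qquad \mathsf{sep}=\bar x_1\cdots\bar x_q,\qquad \mathsf{tail}=\prod_{i=1}^q\bar x_i^{\,q+1-i}.$$
Every session runs the program
$$\mathsf{head}\ T_1\ \mathsf{sep}\ T_2\ \cdots\ \mathsf{sep}\ T_r\ \mathsf{tail}.$$
The motif $u$ is the same expression with each $T_\beta$ replaced by $\pi$. It has $q^2+(3q-1)r$ edges.

In one session an edge receives at most $q+r+r(2q-1)2^{b(q-1)}\le L_1$ events, so its total is at most $w(e)$. The program has length $O(L_1)$ and there are at most $m/L_1$ edge–session pairs. This gives the running time.

**Instances respect types.** Write $+$ and $-$ for unbarred and barred directions, and call a maximal block of equal signs a *run*. Restricted to edge $i$ of $H$, the motif has exactly $2r+1$ runs. The first is $-^{\,i}$ and the last is $-^{\,q+1-i}$.

In one session, the events of an edge of type $i'$ form the pattern
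$$-^{\,i'}\ +^*\ (-\ +^*)^{r-1}\ -^{\,q+1-i'},$$
where each $+^*$ may be empty. This pattern has at most $2r+1$ runs. Suppose an instance maps edge $i$ to this edge, in either orientation. Then the pattern has exactly $2r+1$ runs, and the instance maps the runs of the motif to them in order. The first run shows that the orientation is preserved and that $i\le i'$. The last run shows that $i\ge i'$.

So every instance lies on a proper copy $h$, with embedding $(\chi|_h)^{-1}$. The motif and the word produced on $h$ have the same number of barred letters, so these are matched in order. Thus the $\beta$-th occurrence of $\pi$ lies within the word of $T_\beta$.

Consequently, session $j$ contains an instance on $h$ if and only if $h$ is proper, $w_{\min}(h)\ge jL_1$, and $\sum_{e\in h}y_{e,j}$ satisfies $f$. The "if" direction follows directly from the construction.

**Probability.** If $f$ is unsatisfiable, there is no instance. Otherwise, given $\chi$, the number of sums tested is
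$$Z=\sum_{h\text{ proper}}\lfloor w_{\min}(h)/L_1\rfloor\le\Psi\le2^n.$$
Since $\alpha\ge L_1$, we have $\mathbb E Z\ge k^{-k}\Psi/(2L_1)$. Apply (1) to a satisfying assignment and average over $\chi$. ∎

### B.3 Proof of Lemma 4.3

**Subsequence counts modulo 2.** Let $\mathcal A$ be the algebra of non-commutative polynomials over $\mathbb F_2$ in the arcs of $H$, modulo the relations $a^2=0$ for every arc $a$. It is graded by degree. The *reduced* words, those with no two equal adjacent letters, form a basis.

For a word $U=a_1\cdots a_t$, put $\mu(U)=(1+a_1)\cdots(1+a_t)$. The coefficient of a reduced word in $\mu(U)$ is the parity of its number of occurrences as a subsequence of $U$. Since $(1+a)^2=1$, the reversed word $U^R$ satisfies $\mu(U^R)=\mu(U)^{-1}$.

Write $U\sim_g X$ if $\mu(U)=1+X+(\text{terms of degree}>g)$, where $X$ is homogeneous of degree $g\ge1$, possibly zero. Let $[U,V]=UVU^RV^R$, and for polynomials let $[X,Y]=XY+YX$. Then
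$$U\sim_gX,\ V\sim_gY\ \Longrightarrow\ UV\sim_gX+Y,\tag{2}$$
$$U\sim_gX,\ V\sim_{g'}Y\ \Longrightarrow\ [U,V]\sim_{g+g'}[X,Y].\tag{3}$$
Rule (2) is immediate. Rule (3) follows from
$$\mu([U,V])-1=\big(\mu(U)\mu(V)-\mu(V)\mu(U)\big)\,\mu(U)^{-1}\mu(V)^{-1}.$$
Reversing a program reverses the word it produces, so the same rules apply to programs.

**Random choices.** Choose $S$ uniformly among the sets of at least two types. Renumber the edges of $H$ so that $S=\{1,\dots,p\}$. A typed edge is *eligible* if its type is outside $S$ or its weight is at least $\tau$.

Let $J=\lfloor\tau/L_2\rfloor$. Each eligible edge with type in $S$ has a label consisting of $J$ independent uniform vectors $y_{e,1},\dots,y_{e,J}\in\mathbb F_2^n$. Draw also independent uniform bits $\lambda_e$, one per eligible edge, and $\zeta_1,\dots,\zeta_J$. Only eligible edges with $\lambda_e=1$ take part in sessions.

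For a proper copy $h$ of eligible edges, let $h_S$ be the set of its edges with types in $S$. Put
$$f_j(h)=f\Big(\sum_{e\in h_S}y_{e,j}\Big)\in\mathbb F_2.$$

**The program.** Fix $j$ and $\beta$. For an edge of type $i\in S$, let $z_i$ be the restriction of $y_{e,j}$ to the variables of $P_\beta$. Let $B_{j,\beta}$ be the concatenation, over all $a_1,\dots,a_p\in\mathbb F_2^b$ with $P_\beta(a_1+\dots+a_p)=1$, of
$$\big[(x_1,z_1=a_1),\big[(x_2,z_2=a_2),\dots,[(x_{p-1},z_{p-1}=a_{p-1}),(x_p,z_p=a_p)]\dots\big]\big].$$
On a proper copy, (2) and (3) give
$$B_{j,\beta}\sim_p P_\beta(z_1+\dots+z_p)\,X,\qquad X=[x_1,[x_2,\dots,[x_{p-1},x_p]\dots]].$$
Next let
$$E_j=[B_{j,1},[B_{j,2},\dots,[B_{j,r},\bar x_1]\dots]].$$
By (3), $E_j\sim_{pr+1}f_j(h)\Lambda$, where $\Lambda=[X,[X,\dots,[X,\bar x_1]\dots]]$ contains $r$ copies of $X$.

The only monomial of $X$ ending in $x_p$ is $x_1\cdots x_p$. The monomials of $\Lambda$ ending in $\bar x_1$ are those of $X^r\bar x_1$. Hence the word
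$$u'=(x_1\cdots x_p)^r\,\bar x_1,$$
which is reduced because $p\ge2$, has coefficient 1 in $\Lambda$.

Let $\mathsf{core}$ be the concatenation of the $E_j$ with $\zeta_j=1$. By (2), the number of occurrences of $u'$ in the word of $\mathsf{core}$ on $h$ is congruent to
$$\sum_{j=1}^J\zeta_jf_j(h)\pmod 2.\tag{4}$$

Put $u''=\bar x_2x_1x_2\cdots x_q$. The full program is $\mathsf{core}$ followed by $u''$. The motif is $u=u'u''$, which has at most $qr+q+2\le q^2+3qr$ edges. For each $I\subseteq\{1,\dots,q\}$, we run one session of this program on the participating edges with types in $I$. All sessions use the same labels and bits.

**Size.** We have $|[U,V]|=2|U|+2|V|$. This gives $|B_{j,\beta}|\le2^{qb+q+1}$ and $|E_j|\le2^{r+qb+q+3}$. An edge with type in $S$ therefore receives at most
$$2^q\big(J2^{r+qb+q+3}+2\big)\le JL_2\le\tau$$
events. Any other edge receives at most one event per session, so at most $2^q\le\alpha$ in total. At most $m/\tau$ edges are involved in $\mathsf{core}$, which has length at most $\tau$. This gives the running time.

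**Only proper copies matter.** Consider an instance in the session $I=\{1,\dots,q\}$ whose edges have the set of types $I_0$. It is repeated in exactly the $2^{q-|I_0|}$ sessions with $I\supseteq I_0$, and every instance arises in this way. Modulo 2, only the instances on proper copies in the full session remain.

The embeddings onto a proper copy $h$ are $(\chi|_h)^{-1}\circ\sigma$ for $\sigma\in\mathrm{Aut}(H)$. Their instances are the occurrences of $\sigma(u)$ in the word produced on $h$.

Consider such an occurrence. The word of $\mathsf{core}$ is followed by only $|u''|$ letters, so $\sigma(u')$ lies inside it. That word uses only letters of $\Gamma=\{x_1,\dots,x_p,\bar x_1\}$, and $u'$ uses all of them, so $\sigma(\Gamma)=\Gamma$. Thus $\sigma(\bar x_2)\notin\Gamma$, and all of $\sigma(u'')$ lies after the word of $\mathsf{core}$. This forces $\sigma(u'')=u''$, so $\sigma$ fixes every $x_i$ and is the identity.

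The instances on $h$ therefore correspond to the occurrences of $u'$ in the word of $\mathsf{core}$. By (4),
$$C_u\equiv\sum_h\sum_{j=1}^Jf_j(h)\,\zeta_j\prod_{e\in h}\lambda_e\pmod2,\tag{5}$$
where $h$ ranges over the proper copies of eligible edges.

**Probability.** If $f$ is unsatisfiable, (5) vanishes. Suppose $f$ is satisfiable. Call a face *good* if it equals $h_S$ for some $h$ in (5). Every good face is counted by $N_\tau$.

Conversely, take a face counted by $N_\tau$ and fix a copy containing it. With probability at least $k^{-k}2^{-q}$, that copy is proper and $S$ is the set of types of the face, which makes the face good.

Hence the number $Z$ of pairs (good face, index $j$) satisfies $Z\le\tau N_\tau\le\Phi\le2^n$ and $\mathbb EZ=\Omega(\tau N_\tau/L_2)$. By (1), some $f_j(h)$ equals 1 with probability $\Omega(\tau N_\tau/(L_22^n))$.

Distinct pairs $(h,j)$ give distinct monomials in (5). So in this event (5) is a non-zero multilinear polynomial of degree $q+1$ in the bits $\lambda_e,\zeta_j$. Such a polynomial over $\mathbb F_2$ equals 1 with probability at least $2^{-q-1}$. ∎

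### B.4 Proof of Theorem 4.5

Put $\nu=1/(2D(D+q))$ and $\xi=\nu\gamma/16$. Let $d$ be the clause width that randomized SETH gives for $\xi$.

We use the sparsification lemma [11]. There is a constant $c=c(d,\xi)$ such that, in time $2^{\xi n}\mathrm{poly}(n)$, a $d$-CNF on $n$ variables can be written as a disjunction of at most $2^{\xi n}$ $d$-CNFs on the same variables, each with at most $cn$ clauses. Suppose that an algorithm contradicting (a) or (b) exists. We use it to decide each of these sparse formulas, for large $n$.

**The skeleton.** Take the first member of the family with $m\ge2^{\nu n}$. Then $m\le2^{D\nu n}$, so $m^{D+q}\le2^{n/2}$ and $\Phi\le2^n$. In time $2^{n/2}\mathrm{poly}(n)$ we find this member, run the preprocessing, and compute $\Psi$, $\Phi$ and all $N_\tau$ by brute force.

After each call to the algorithm we undo its changes to memory. We reduce its error to $2^{-2n}$ by taking a majority over $O(n)$ runs.

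**The system.** Splitting the clauses into $r$ groups gives an $(r,b)$-system with $b\le d\lceil cn/r\rceil$. Recall that $n\le(\log m)/\nu$.

- In regime (I), take the constant $r=\lceil16qdc/(\nu\gamma)\rceil$. Then $qb\le(\gamma/16)\log m+qd$, and the motifs have constant length.
- In regime (II), take $r=\lfloor(\gamma\log m)/(8q)\rfloor$. Then $b=O(1)$ and $L_1=O(\log m)$, and the motifs have at most $\gamma\log m$ edges.

Choose $c_0$ to bound the motif length in (I) and $L_1/\log m$ in (II). It depends only on $H,\gamma,D$. In both regimes, for large $n$,
$$L_1,L_2\le m^{\gamma/4}\qquad\text{and}\qquad\alpha\ge L_1\ge2^q.$$

**Part (a).** Run Lemma 4.2 independently $O(L_12^n/\Psi)$ times and accept if some count is positive. This decides the sparse formula with error at most $1/10$, and only satisfiable formulas can give a positive count. Since $m\le\Psi/m^\gamma$, each round costs $\Psi m^{-\gamma}\mathrm{poly}(n)$. The total is $2^nm^{-3\gamma/4}\mathrm{poly}(n)$.

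**Part (b).** Each round now costs $\Phi m^{-\gamma}\mathrm{poly}(n)$. If $\Psi\ge\Phi m^{-\gamma/2}$, proceed as in (a). This takes time $2^nm^{-\gamma/4}\mathrm{poly}(n)$.

Suppose instead that $\Psi<\Phi m^{-\gamma/2}$. The faces with one edge contribute at most $m=o(\Phi)$ to $\Phi$. There are at most $2^q\Psi$ faces, so those with $w_{\min}<L_2$ contribute at most $2^qL_2\Psi=o(\Phi)$. Group the remaining faces by the power of two just below or equal to $w_{\min}$. As $L_2$ is a power of two, some $\tau\in[L_2,m]$ has $\tau N_\tau=\Omega(\Phi/\log m)$.

Run Lemma 4.3 with this $\tau$ for $O(L_22^n(\log m)/\Phi)$ rounds and accept if some count is odd. This takes time $2^nm^{-3\gamma/4}\mathrm{poly}(n)$.

**Total.** In all cases a sparse formula is decided in time
$$2^nm^{-\gamma/4}\mathrm{poly}(n)\le2^{(1-4\xi)n}\mathrm{poly}(n).$$
Handling all of them takes time $O(2^{(1-\xi)n})$. By a union bound, all calls are answered correctly with probability $1-o(1)$. A satisfiable input has a satisfiable sparse formula, which is then accepted with probability at least $9/10$, and an unsatisfiable input is rejected. This contradicts the choice of $d$. ∎

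### B.5 Proof of Theorem 5.1

**(a)** For $q=1$ we have $\Phi=m$, so let $q\ge2$. Order the edges at a node by non-increasing weight. Exactly $\binom{j-1}{q-1}$ copies centred at this node have the $j$-th edge as their last edge. The number of faces at this node with that last edge is at most
$$\sum_{i\le q-1}\binom{j-1}{i}\le2^q\Big(1+\binom{j-1}{q-1}\Big).$$
Multiply by the weight of the $j$-th edge and sum over $j$ and all nodes. This gives $\Phi\le2^q(2m+\Psi)$.

**(b)** Take $G=K_t$. Give weight $t^{k-1}$ to the edges at one node and weight 1 to all others, so that $m=\Theta(t^k)$. Since $H$ is not a star, every copy contains an edge of weight 1, and $\Psi\le t^k$. Since $H$ contains a two-edge path, any two heavy edges form a face, and $\Phi=\Omega(t^{k+1})$.

Now multiply all weights by $\lceil t^\theta\rceil$ for a small rational $\theta>0$. This scales $m$, $\Psi$ and $\Phi$ equally. Thus
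$$\Psi=O(m),\qquad \Phi=\Omega\big(m^{1+1/(k+\theta)}\big),\qquad \alpha=\Omega\big(m^{\theta/(k+\theta)}\big).$$
For all large $t$ these skeletons form a $D$-family for some $D$. Choose $\theta$ small in terms of $\gamma$, and apply Theorem 4.5(b) in regime (I) with a slack exponent small in terms of $\theta$ and $\gamma$. There are finitely many lengths $\ell\le c_0$, so one of them admits no algorithm with the stated running time.

**(c)** For the triangle, use Example 2.3. For the square, use $K_{2,t}$, with weight $t$ on the edges at one of the two hubs and weight 1 on the others. In both cases $m=\Theta(t^2)$, $\Psi=O(t^2)$ and $\Phi=\Omega(t^3)$. Scaling as in (b) gives the exponent $3/2-\gamma$.

For the upper bound, a face that is not a copy either has at most two edges or is a three-edge path. Such a path is determined by its end edges up to four choices. At most $m/\tau$ edges have weight at least $\tau$. So the number of these faces with $w_{\min}\ge\tau$ is $O(\min\{\Psi,(m/\tau)^2\})$. Summing over $\tau=1,\dots,m$ gives
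$$\Phi=O(\Psi+m\sqrt\Psi)=O\big(\sqrt m\,(m+\Psi)\big).\qquad∎$$

### B.6 Proof of Proposition 5.2

We may assume $\ell\le2W$, since otherwise the count is zero. Fix a node of $G$ as the image of the centre of $H$. For each incident static edge and each $i\in\{1,2\}$, list the increasing tuples of its events that spell the restriction of $u$ to edge $i$. Each list has at most $\min\{W^\ell,2^W\}=m^{o(1)}$ tuples.

A tuple for $i=1$ and a tuple for $i=2$, taken from different static edges, form an instance if and only if
$$t_1<t_2,\quad\dots,\quad t_{\ell-1}<t_\ell,\quad t_\ell\le t_1+\delta.$$
An inequality within one tuple is a filter on that tuple. Every other inequality compares a number determined by the first tuple with a number determined by the second. So we must count dominating pairs in dimension at most $\ell$, and then subtract the pairs from the same static edge, which are counted in the same way.

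For $N$ points in dimension $j$, divide and conquer [5] takes time
$$A_j(N)\le2A_j(N/2)+A_{j-1}(N)+O(N).$$
By induction, for every $\theta>0$ there is a constant $c_\theta$ with $A_j(N)=O(c_\theta^{\,j}N^{1+\theta})$. There are $m^{1+o(1)}$ tuples over all centres, and $j\le\ell=o(\log m)$. The total time is therefore $m^{1+o(1)}$. ∎
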